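# Divisibility is necessary for cost-preserving rounding of single source flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skutella showed that a single source flow can be made unsplittable, at no extra cost and with at most the maximum demand added to any edge, provided that of any two demands one divides the other. We prove the converse: this guarantee holds for all instances with demands from a set $D$ only if $D$ is totally ordered by divisibility. For every pair $a<b$ with remainder $r=b \bmod a\neq 0$, we construct planar acyclic instances in which one commodity has demand $a$, all others have demand $b$, and preserving cost requires an increase arbitrarily close to $b+r(a-r)/b$ on some edge. For instances with one such exceptional commodity, the term $r(a-r)/b$ is optimal up to a factor 2. It is exactly optimal if the graph is acyclic and offers that commodity at most two paths. Finally, for every fixed set of rational demands that violates the divisibility condition, it is NP-complete to decide whether a given flow can be rounded with Skutella's guarantee.

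**Key words.** unsplittable flow – min-cost flow – rounding – divisibility – lower bound

## 1. Introduction

**Setting and notation.** An instance consists of a directed graph $G=(V,E)$ with edge costs $c(e)\ge 0$, a source $s$, and commodities $i=1,\dots,k$ with sinks $t_i\ne s$ and demands $d_i>0$. A *flow* for the instance is a function $f:E\to\mathbb R_{\ge0}$ whose net inflow at each vertex $v\neq s$ equals the total demand located at $v$. Its cost is $c(f)=\sum_e c(e)f(e)$. An *unsplittable flow* has the form $g=\sum_i d_i\mathbf 1_{P_i}$, where $P_i$ is an $s$-$t_i$-path and $\mathbf 1_{P_i}$ is its incidence vector. The largest demand of the instance is $d_{\max}$.

We call an unsplittable flow $g$ a *$\Delta$-rounding* of $f$ if
$$c(g)\le c(f)\qquad\text{and}\qquad g(e)\le f(e)+\Delta\quad\text{for all } e\in E .$$
We write $a\mid b$ if $b/a$ is an integer. A set of positive reals is a *chain* if $a\mid b$ for any two of its elements $a<b$. Our starting point is the following result.

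**Theorem 1 (Skutella [14, Theorem 2 and Corollary 1]).** *Suppose that the demands form a chain. Then every flow $f$ can be turned in polynomial time into an unsplittable flow $g$ with $c(g)\le c(f)$ that uses only edges with $f(e)>0$. On each edge $e$ that it uses, all demands but one sum to less than $f(e)$. In particular, $g$ is a $d_{\max}$-rounding of $f$.*

The approximation algorithms of [14] handle general demands by first rounding them to one or several chains. This step causes the factor 2 in the bound $2f(e)+d_{\max}$ of [14, Theorem 3]. We ask for which other sets of demands the conclusion of Theorem 1 holds.

**Known results.** Single source unsplittable flows were introduced by Kleinberg [7]. Kolliopoulos and Stein [8] obtained a variant of Theorem 1 for demands whose ratios are powers of 2, and Morell and Skutella [11] added lower bounds on the edge flows to Theorem 1. If costs are ignored, an increase of $d_{\max}$ suffices for arbitrary demands, by the theorem of Dinitz, Garg, and Goemans [4].

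Goemans conjectured that every flow has a $d_{\max}$-rounding, see [14, Section 7]. This is true in series-parallel digraphs [10]. There is always a $2d_{\max}$-rounding in planar acyclic digraphs [16], and an $O(d_{\max}\log k)$-rounding in general [9].

In July 2026, Rybin [13] refuted Goemans' conjecture by an instance with seven vertices and demands $15,10,15$; see [12] for a formal verification. Bérczi, Liu, Reis, and Tarnawski [3] refuted a related conjecture from [11]. The work closest to ours is that of Ge, Xie, Li, and Li [6], who characterize the counterexamples on Rybin's graph and report further ones with few commodities. By their characterization, Rybin's graph carries a counterexample with two demand values $a<b$ exactly when $b<2a$.

We know of no earlier counterexample with two demand values whose ratio exceeds 2. It thus remained conceivable that Theorem 1 only needs distinct demands to be far apart.

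**Contribution of this paper.** We show that no separation of the demands can replace divisibility. Given $a<b$ with $a\nmid b$, we write throughout
$$b=qa+r,\quad q\in\mathbb N,\quad 0<r<a,\qquad\text{and}\qquad \eta^*:=\frac{r(a-r)}{b}. \tag{1}$$
For every $\Delta<b+\eta^*$ we construct a flow without a $\Delta$-rounding. It has one commodity of demand $a$ and $q+1$ commodities of demand $b$. Hence a single commodity, however small, can destroy the guarantee of Theorem 1, and the sets of demands for which this guarantee always holds are exactly the chains. Our networks generalize Rybin's, which is the case $q=1$.

The quantity $\eta^*$ is the exact threshold for a class of instances that contains our construction. For all instances with one commodity of demand $a$ and the others of demand $b$, it is correct up to a factor 2. Table 1 gives the details.

| commodities of demand $a$ | lower bound | upper bound |
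|---|---|---|
| one, with at most two paths in an acyclic graph | $b+\eta^*$ | $b+\eta^*$ |
| one | $b+\eta^*$ | $b+2\eta^*$ |
| any number | $b+\eta^*$ | $b+a$ |

**Table 1.** Bounds on the least $\Delta$ such that every flow has a $\Delta$-rounding, when all demands lie in $\{a,b\}$ and $a\nmid b$. The bound $b+a$ follows by applying Theorem 1 to each demand value separately. The other entries are proved here.

The construction has two further consequences. First, a cost-preserving guarantee of the form $\alpha f(e)+\gamma d_{\max}$ with $\alpha,\gamma\ge1$, valid for all instances, requires $\alpha+\gamma\ge 17/8$. Second, for every fixed set of rational demands that is not a chain, deciding whether a flow has a $d_{\max}$-rounding is NP-complete.

**Organization of the paper.** Section 2 contains the construction, and Section 3 derives the converse of Theorem 1. The upper bounds are proved in Section 4. Section 5 treats guarantees with a multiplier, and Section 6 the decision problem.

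## 2. The basic network

Fix $a<b$ with $a\nmid b$. The network $G(a,b)$ contains a directed path $s=v_0,v_1,\dots,v_{2q+1}$, called the *spine*. Its edges $e_j=(v_{j-1},v_j)$ have cost 0. There are $q+2$ further vertices, each the sink of one commodity: $x,y_1,\dots,y_q$ have demand $b$, and $z$ has demand $a$. We name commodities after their sinks. The edges entering the sinks are listed in Table 2.

| edge | range | cost | flow $f_\eta$ |
|---|---|---|---|
| $(v_{2i+1},x)$ | $0\le i<q$ | $(q-i)/b$ | $a$ |
| $(v_{2q+1},x)$ | | $0$ | $r$ |
| $(v_{2j-2},y_j)$ | $1\le j\le q$ | $1/b$ | $(q-j+1)a$ |
| $(v_{2j},y_j)$ | $1\le j\le q$ | $0$ | $b-(q-j+1)a$ |
| $(s,z)$ | | $1/a$ | $r+\eta$ |
| $(v_{2q+1},z)$ | | $0$ | $a-r-\eta$ |

**Table 2.** The edges of $G(a,b)$ outside the spine. The last column is used in Lemma 2.

```
          +-------------> x <-------------+
          |               ^               |
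          |               |               |
  s ----> v1 ---> v2 ---> v3 ---> v4 ---> v5
  |\             /  \             /       |
  | +--> y1 <---+    +--> y2 <---+        |
  |                                       |
  +-----------------> z <-----------------+
```

**Fig. 1.** The network $G(a,b)$ for $q=2$.

The network is acyclic. It is also planar: draw $x$ above the spine, the vertices $y_j$ below it, and $z$ below these.

Each of the commodities $y_1,\dots,y_q,z$ has exactly two paths. We call such a commodity *early* if it leaves the spine at its first opportunity, and *late* otherwise. An early commodity contributes 1 to the cost and a late one contributes 0. Commodity $x$ contributes $q-i$ if it leaves at $v_{2i+1}$. We define *critical loads* on the spine by
$$\ell(e_{2j})=(q-j+2)b\quad(1\le j\le q),\qquad \ell(e_{2j+1})=(q-j+1)b+a\quad(0\le j\le q).$$

**Lemma 1.** *If an unsplittable flow $g$ in $G(a,b)$ satisfies $g(e)<\ell(e)$ on every spine edge, then $c(g)\ge q+1$.*

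*Proof.* Let $x$ leave the spine at $v_{2i+1}$. For $1\le j\le i$, edge $e_{2j}$ carries the $q-j+1$ commodities $x,y_{j+1},\dots,y_q$. If $y_j$ were late, it would use this edge too and the load would reach $\ell(e_{2j})$. Thus $y_1,\dots,y_i$ are early, and together with $x$ they contribute $i+(q-i)=q$.

If the remaining commodities $y_{i+1},\dots,y_q,z$ were all late, they would all share $e_{2i+1}$ with $x$. The load of that edge would then be $(q-i+1)b+a=\ell(e_{2i+1})$. So one of them is early and contributes another unit. $\square$

**Lemma 2.** *For $0<\eta<\eta^*$, the values in Table 2 and the values $f_\eta(e)=\ell(e)-b-\eta$ on the spine define a flow. Its cost is*
$$c(f_\eta)=q+1-\frac{\eta^*-\eta}{a}.$$

*Proof.* All values are positive, because $qa<b$ and $\eta<\eta^*<a-r$. Every sink receives its demand. On the spine,
$$f_\eta(e_{2j})=(q-j+1)b-\eta\qquad\text{and}\qquad f_\eta(e_{2j+1})=(q-j)b+a-\eta .$$
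At $v_{2j+1}$ with $j<q$, the spine flow drops by $a$, which is the amount sent to $x$. At $v_{2j}$ with $j\ge1$, it drops by $b-a$. This is the sum of $b-(q-j+1)a$, sent to $y_j$, and $(q-j)a$, sent to $y_{j+1}$ if $j<q$. The last spine vertex receives $a-\eta$ and sends out $r+(a-r-\eta)$. So $f_\eta$ is a flow.

The edges into $x$ cost $\frac ab\cdot\frac{q(q+1)}2$ in total, and so do the edges into $y_1,\dots,y_q$. Using $qa=b-r$ and $(q+1)a-b=a-r$, we get
$$c(f_\eta)=\frac{(q+1)(b-r)}{b}+\frac{r+\eta}{a}=q+1-\frac1a\left(\frac{r(a-r)}{b}-\eta\right).\qquad\square$$

**Theorem 2.** *Let $0<a<b$ with $a\nmid b$. For every $\Delta<b+\eta^*$ there is a flow in $G(a,b)$ that has no $\Delta$-rounding.*

*Proof.* Choose $\eta\in(0,\eta^*)$ with $\Delta<b+\eta$. A $\Delta$-rounding of $f_\eta$ would stay below all critical loads and cost less than $q+1$. This contradicts Lemma 1. $\square$

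For $a=10$, $b=15$, and $\eta=1$, multiplying all costs by 30 gives Rybin's instance [13].

## 3. The converse of Theorem 1

**Theorem 3.** *For a set $D$ of positive reals, the following are equivalent. In each statement, $d_{\max}$ is the largest demand of the instance at hand.*

a) *$D$ is a chain.*

b) *For every flow $f$ with demands in $D$, there is an unsplittable flow of cost at most $c(f)$ in which, on each edge $e$, all demands but one sum to at most $f(e)$.*

c) *Every flow with demands in $D$ has a $d_{\max}$-rounding.*

d) *Statement c) holds for planar acyclic instances in which all demands but at most one are equal.*

*Proof.* Theorem 1 shows that a) implies b). Clearly b) implies c), and c) implies d). If a) fails, then $D$ contains $a<b$ with $a\nmid b$, and Theorem 2 with $\Delta=b$ shows that d) fails. $\square$

**Corollary 1.** *Let $\rho>1$. Every flow whose demands are integer powers of $\rho$ has a $d_{\max}$-rounding if and only if $\rho$ is an integer.*

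Theorem 1 also applies to undirected graphs, where the load of an edge counts both directions. So does its converse. We give a direct argument; a general reduction to the undirected case appears in [9].

**Corollary 2.** *Statements a) and c) of Theorem 3 are also equivalent for undirected graphs.*

*Proof.* It suffices to transfer Theorem 2. Give $v_j$ height $j$ and every sink height $2q+2$. Let $L=(q+1)/a$, add to the cost of each edge $L$ times the height difference of its ends, and forget the directions.

The cost of every flow that respects the old directions grows by the same amount $H=L(2q+2)\sum_i d_i$. In particular, $f_\eta$ now costs less than $H+q+1$. A path from $s$ to a sink that traverses some edge backwards has total height variation at least $2q+4$. An unsplittable flow containing such a path therefore costs at least $H+2La>H+q+1$. Hence every rounding of $f_\eta$ respects the old directions, and the proof of Theorem 2 applies. $\square$

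## 4. Upper bounds for one exceptional commodity

In $G(a,b)$, the small commodity has just two paths. We first show that no acyclic instance with this property gives a better bound than Theorem 2.

**Theorem 4.** *Let $0<a<b$ with $a\nmid b$. Consider an acyclic instance in which one commodity has demand $a$ and all others have demand $b$. If there are at most two paths from $s$ to the sink of the former, then every flow has a $(b+\eta^*)$-rounding.*

*Proof.* Scale so that $b=1$, put $\eta=\eta^*$, and delete all vertices that cannot be reached from $s$. By path decomposition,
$$f=h+a\,(p_0\mathbf 1_{P_0}+p_1\mathbf 1_{P_1}),\qquad p_0+p_1=1,$$
where $P_0,P_1$ are the paths of the small commodity and $h$ is a flow for the unit demands. We may assume $P_0\ne P_1$ and $p_0,p_1>0$, since otherwise it suffices to apply Theorem 1 to $h$.

As there is no third path, $P_0$ and $P_1$ separate only once. They run along internally disjoint subpaths $Q_0$ and $Q_1$, which end at a common vertex $w$. For the same reason, each inner vertex of $Q_0$ or $Q_1$ has only one entering edge. Thus $h$ is non-increasing along $Q_0$ and along $Q_1$.

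If the small commodity takes $P_i$, then the number of unit demands that may use edge $e$ is
$$u_i(e)=\lfloor f(e)+1+\eta-a\mathbf 1_{P_i}(e)\rfloor\ \ge 0 .$$
With the circulation $\sigma=\mathbf 1_{P_1}-\mathbf 1_{P_0}$, we have on every edge
$$u_1-h\ \ge\ \eta-ap_0\sigma,\qquad u_0-h\ \ge\ \eta+ap_1\sigma. \tag{2}$$
We claim that there is a circulation $\varphi$ with
$$-\min\{p_1h,\ p_0(u_0-h)\}\ \le\ \varphi\ \le\ \min\{p_0h,\ p_1(u_1-h)\}. \tag{3}$$

The claim implies the theorem. Indeed, $h_1=h+\varphi/p_1$ and $h_0=h-\varphi/p_0$ are flows for the unit demands with $0\le h_i\le u_i$ and $p_0h_0+p_1h_1=h$. By the integrality of min-cost flows [2], the unit demands can be routed unsplittably within the capacities $u_i$ at cost at most $c(h_i)$. Adding the small commodity on $P_i$ gives an unsplittable flow $g_i\le f+1+\eta$. Since $p_0c(g_0)+p_1c(g_1)\le c(f)$, one of $g_0,g_1$ is the desired rounding.

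*The cut condition.* The lower bound in (3) does not exceed the upper bound, by (2) and $h,u_0,u_1\ge0$. By Hoffman's circulation theorem (see [2]), it remains to show for every $S\subseteq V$ that
$$W:=\sum_{e\text{ enters }S}\min\{p_0h,\ p_1(u_1-h)\}(e)+\sum_{e\text{ leaves }S}\min\{p_1h,\ p_0(u_0-h)\}(e)\ \ge 0 .$$
Call an edge of the cut *free* if the first term attains its minimum, and *tight* otherwise. Then $W=p_1A_1+p_0A_0$, where
$$A_1=\sum_{\text{tight entering}}(u_1-h)+\sum_{\text{free leaving}}h,\qquad A_0=\sum_{\text{tight leaving}}(u_0-h)+\sum_{\text{free entering}}h .$$
The net inflow of $h$ into $S$ is an integer. Hence $K:=A_0-A_1$ is an integer.

*Pairing edges.* Along each $Q_i$, the cut edges alternate between entering and leaving $S$. Pair each free leaving edge on $Q_1$ with the next cut edge on $Q_1$, if there is one. Likewise, pair each free entering edge on $Q_0$ with the next cut edge on $Q_0$, if there is one. The pairs are disjoint. Since $h$ is non-increasing along $Q_i$ and $u_i\ge0$, each pair contributes a non-negative amount to each of $A_0$ and $A_1$.

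Let $M$ be the sum of $\sigma$ over the unpaired tight entering edges, and let $M'$ be its sum over the unpaired tight leaving edges. There are at least $|M|$ edges of the first kind and at least $|M'|$ of the second. So (2) yields
$$A_1\ge \eta|M|-ap_0M,\qquad A_0\ge\eta|M'|+ap_1M'. \tag{4}$$

The net flow of $\sigma$ across the cut is zero, and each pair cancels. Therefore $M-M'$ is at most the number of unpaired free edges that leave $S$ on $Q_1$ or enter $S$ on $Q_0$. Such an edge is the last cut edge of its subpath. The first type requires $w\notin S$ and the second requires $w\in S$, so $M-M'\le1$. If $M-M'\le0$, then (4) gives $W\ge -ap_0p_1(M-M')\ge0$.

*The case $M'=M-1$.* We may assume $M\ge1$. Otherwise, exchange the indices 0 and 1 and replace $(M,M')$ by $(-M',-M)$, which preserves (4). Now
$$A_1\ge -M(ap_0-\eta),\qquad A_0\ge(M-1)(ap_1+\eta)\ge0 .$$
Suppose that $W<0$. Then $A_1<0$, so $K\ge1$. From $W=A_1+p_0K=A_0-p_1K$ we obtain
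$$p_0\,(Ma-K)>M\eta,\qquad p_1\,\bigl(K-(M-1)a\bigr)>(M-1)\eta .$$
Thus $R:=K-(M-1)a$ lies strictly between $0$ and $a$, and
$$1=p_0+p_1>\eta\left(\frac{M}{a-R}+\frac{M-1}{R}\right)=\frac{\eta K}{R(a-R)}. \tag{5}$$

Let $\psi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part of $t$. This function is subadditive. For $t,t'\ge0$ with $t+t'\le1$ we have $\psi(t+t')=\psi(t)+\psi(t')-2tt'$, and all other cases reduce to this one because $\psi$ is even and has period 1. Consequently,
$$R(a-R)=a^2\psi(K/a)\le Ka^2\psi(1/a)=Kr(a-r)=K\eta ,$$
which contradicts (5). $\square$

Without a restriction on the graph, we lose at most a factor 2. The next lemma combines rounding up demands, as in [8], with the removal of expensive flow from [14, Section 3].

**Lemma 3.** *Suppose that the positive numbers $d_1',\dots,d_k'$ form a chain. Then every flow $f$ for the demands $d_1,\dots,d_k$ has a $\Delta$-rounding with $\Delta=\max_i d_i'+\sum_i|d_i-d_i'|$.*

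*Proof.* Let $I^+=\{i: d_i'>d_i\}$ and $I^-=\{i:d_i'<d_i\}$. For $i\in I^+$, let $Q_i$ be a cheapest $s$-$t_i$-path, and put
$$f^+=f+\sum_{i\in I^+}(d_i'-d_i)\mathbf 1_{Q_i}.$$
Let $f'$ be a cheapest flow for the demands $d_i'$ subject to $f'\le f^+$. Apply Theorem 1 to $f'$, and route the original demands along the resulting paths $P_i$. Call this unsplittable flow $g$. On every edge,
$$g\le f'+\max_i d_i'+\sum_{i\in I^-}(d_i-d_i')\le f+\Delta .$$

The flow $f^+-f'$ decomposes into cycles and, for each $i\in I^-$, into $s$-$t_i$-paths of total value $d_i-d_i'$. None of these paths is cheaper than $P_i$. Otherwise, since $f'$ is positive on $P_i$, moving a little flow from $P_i$ to that path would improve $f'$. Hence $\sum_{i\in I^-}(d_i-d_i')c(P_i)\le c(f^+-f')$, and
$$c(g)\le c(f')+c(f^+-f')-\sum_{i\in I^+}(d_i'-d_i)\,c(Q_i)=c(f).\qquad\square$$

**Theorem 5.** *Let $0<a<b$ with $a\nmid b$, and let $\delta=\min_{n\ge1}|a-b/n|$, where $n$ ranges over the integers. If one commodity has demand $a$ and all others have demand $b$, then every flow has a $(b+\delta)$-rounding. Moreover, $\eta^*\le\delta\le2\eta^*$.*

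*Proof.* For the first statement, apply Lemma 3 with $a$ replaced by the nearest number $b/n$. The two candidates are $b/q=a+r/q$ and $b/(q+1)=a-(a-r)/(q+1)$. The second statement follows from
$$\frac1\delta=\max\left\{\frac qr,\ \frac{q+1}{a-r}\right\}\qquad\text{and}\qquad\frac1{\eta^*}=\frac qr+\frac{q+1}{a-r}.\qquad\square$$

Up to a factor 2, the extra capacity needed for one small commodity is thus the distance from its demand to the nearest divisor of $b$.

## 5. Guarantees with a multiplier

For general demands, Skutella [14, Theorems 3 and 4] gives cost-preserving bounds $\alpha f(e)+\gamma d_{\max}$ with $(\alpha,\gamma)=(2,1)$ and $(\alpha,\gamma)=(\sqrt2,\,1+1/\sqrt2)$. A different flow on Rybin's graph limits all bounds of this form.

**Theorem 6.** *Let $1/2<a<1$, and let $\alpha,\gamma\ge1$ satisfy $\alpha+\gamma<1+3a-2a^2$. There is a flow $f$ in $G(a,1)$ such that every unsplittable flow $g$ with $c(g)\le c(f)$ has $g(e)>\alpha f(e)+\gamma$ on some edge.*

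*Proof.* Here $q=1$, and the critical loads of $e_1,e_2,e_3$ are $2+a$, $2$, and $1+a$. Choose $\beta>\alpha$ with $\beta+\gamma<1+3a-2a^2$, and put
$$\omega=\frac{1+2a-\gamma}{\beta}-1 .$$
Since $3a-2a^2\le2a$, we have $\omega>0$. Also $\omega\le 2a-1<a$. Define
$$f(v_1,x)=\frac a\beta,\qquad f(v_2,y_1)=\frac{1-a}\beta,\qquad f(v_3,z)=\omega,$$
and let the other edge into each sink carry the rest of its demand. Flow conservation gives $f(e_j)=(\ell(e_j)-\gamma)/\beta>0$ for $j=1,2,3$. The cost is
$$c(f)=\frac a\beta+\Bigl(1-\frac{1-a}\beta\Bigr)+\Bigl(1-\frac\omega a\Bigr)=2-\frac{1+3a-2a^2-\beta-\gamma}{a\beta}<2 .$$
By Lemma 1, $c(g)\le c(f)$ forces $g(e)\ge\ell(e)=\beta f(e)+\gamma$ on some spine edge. $\square$

Taking $a=3/4$ gives the following bound.

**Corollary 3.** *If a cost-preserving guarantee $\alpha f(e)+\gamma d_{\max}$ with $\alpha,\gamma\ge1$ holds for all instances, then $\alpha+\gamma\ge17/8$.*

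Suppose that $d_{\max}$ is at most $1+\varepsilon$ times the smallest demand, where $0<\varepsilon<1$. Rounding all demands down to the smallest one gives the guarantee $(1+\varepsilon)f(e)+d_{\max}$, see [14, Section 4]. Theorem 6 with $\gamma=1$ and $a=1/(1+\varepsilon)$ shows that the multiplier must be at least
$$\frac{1+3\varepsilon}{(1+\varepsilon)^2}\ \ge\ 1+\varepsilon-3\varepsilon^2 .$$
So, with additive term $d_{\max}$, the loss from rounding the demands is optimal to first order in $\varepsilon$.

## 6. Results on the hardness of rounding

**Theorem 7.** *Fix a set $D$ of positive rationals, and consider the problem of deciding whether a given rational flow, in an instance with rational costs and demands in $D$, has a $d_{\max}$-rounding. If $D$ is a chain, the answer is always yes. Otherwise the problem is NP-complete, even for acyclic graphs and two demand values.*

We encode a formula in a way familiar from scheduling, see [5]; other encodings of conflicts by unsplittable flows are given in [1]. A copy of $G(a,b)$ then uses up the entire budget.

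*Proof.* The first statement is Theorem 1, and membership in NP is clear. Fix $a<b$ in $D$ with $a\nmid b$.

SAT is NP-complete for formulas with at most three literals per clause and at most three occurrences of each variable [15]. After eliminating the variables that occur with only one sign, we may assume that each literal occurs at most twice. For each literal $\lambda$, create a vertex $w_\lambda$ and an edge $(s,w_\lambda)$ of cost 0. Add sinks of three kinds.

- Each variable has a sink of demand $b$. It is entered by edges of cost 0 from the vertices of its two literals, and by an edge of cost 1 from $s$.
- Each clause has a sink of demand $a$. It is entered by edges of cost 0 from the vertices of its literals, and by an edge of cost 1 from $s$.
- Each literal $\lambda$ has a *filler* sink of demand $a$. It is entered by an edge of cost 1 from $w_\lambda$, and by an edge of cost 0 from $s$.

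Send $a-r$ from each $w_\lambda$ to its filler, and send $r/4$ along every other edge leaving $w_\lambda$. The direct edges from $s$ supply the remaining demands. Let $B>0$ be the cost of this flow $f$. We have $a-r\le f(s,w_\lambda)<a$, and hence
$$\max\{2a,b\}\le(q+1)a\le f(s,w_\lambda)+b<a+b .$$

Under the bound $f+b$, edge $(s,w_\lambda)$ can thus carry its variable commodity or all of its clause commodities, but it cannot carry commodities of both kinds. Every other edge can be used by only one commodity and imposes no restriction.

In a routing of cost 0, the fillers use their direct edges and all other commodities pass through literal vertices. Read the literal visited by a variable commodity as false. Then an unsplittable flow of cost 0 bounded by $f+b$ exists if and only if the formula is satisfiable.

Now attach a copy of $G(a,b)$ at $s$, with the flow $f_\eta$ for $\eta=\eta^*/2$, and multiply its costs by $\mu=2aB/\eta^*$. By Lemma 2, the flow in the copy costs $\mu(q+1)-B$. The whole flow therefore costs $\mu(q+1)$. By Lemma 1, a $b$-rounding spends at least this much in the copy. It spends nothing elsewhere, so the formula is satisfiable.

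Conversely, let $x$ leave the spine at $v_1$, let all $y_j$ be late, and let $z$ be early. This costs exactly $\mu(q+1)$. The load is $(q+1)b$ on $e_1$, and for $j\ge1$ it is $(q-j+1)b$ on $e_{2j}$ and $(q-j)b$ on $e_{2j+1}$. All these loads are at most $f_\eta+b$. Together with the routing given by a satisfying assignment, we obtain a $b$-rounding. $\square$

## 7. Further remarks

Theorem 3 determines the sets of demands to which Theorem 1 extends, but some quantitative questions remain open. We do not know whether $b+\eta^*$ is the exact threshold for one small commodity with many paths. For arbitrarily many small commodities, the gap in the last row of Table 1 is wide. Also, Corollary 3 concerns only guarantees that are linear in $f(e)$ and $d_{\max}$. It gives no lower bound above 2 for the congestion problem, for which [14] achieves ratio 3 when no demand exceeds any capacity.

Finally, one may fix a finite set $D$ and allow an increase of $\max D$ even in instances where this demand does not occur. By Theorem 2, this weaker guarantee still requires every element of $D$ to divide $\max D$. Whether that condition is sufficient is open already for $D=\{2,3,6\}$.

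## References

1. Afrasyab, K. (2026): Independence-system realisations in single-source unsplittable flow. arXiv:2609.17568
2. Ahuja, R.K., Magnanti, T.L., Orlin, J.B. (1993): Network Flows: Theory, Algorithms, and Applications. Prentice Hall
3. Bérczi, K., Liu, S., Reis, V., Tarnawski, J. (2026): Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983
4. Dinitz, Y., Garg, N., Goemans, M.X. (1999): On the single-source unsplittable flow problem. Combinatorica **19**, 17–41
5. Ebenlendr, T., Krčál, M., Sgall, J. (2014): Graph balancing: a special case of scheduling unrelated parallel machines. Algorithmica **68**, 62–80
6. Ge, J., Xie, N., Li, L., Li, J. (2026): Goemans's unsplittable-flow conjecture: the anatomy of AI-assisted counterexample discovery. arXiv:2611.23244
7. Kleinberg, J.M. (1996): Single-source unsplittable flow. Proceedings of the 37th Annual IEEE Symposium on Foundations of Computer Science, 68–77
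8. Kolliopoulos, S.G., Stein, C. (2002): Approximation algorithms for single-source unsplittable flow. SIAM Journal on Computing **31**, 919–946
9. Kumar, N., Swamy, C. (2026): Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717
10. Majthoub Almoghrabi, M., Skutella, M., Warode, P. (2025): Integer and unsplittable multiflows in series-parallel digraphs. Proceedings of IPCO 2025, Lecture Notes in Computer Science **15620**, 427–441
11. Morell, S., Skutella, M. (2022): Single source unsplittable flows with arc-wise lower and upper bounds. Mathematical Programming **192**, 477–496
12. Ramos, A.F., Hulak, D.B., de Queiroz, R.J.G.B. (2026): A formal counterexample to the cost-preserving single-source unsplittable flow conjecture. Archive of Formal Proofs
13. Rybin, D. (2026): Dinitz–Garg–Goemans conjecture is false. Public announcement, 22 July 2026. The instance is reproduced in [6] and [12]
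14. Skutella, M. (2002): Approximating the single source unsplittable min-cost flow problem. Mathematical Programming **91**, 493–514
15. Tovey, C.A. (1984): A simplified NP-complete satisfiability problem. Discrete Applied Mathematics **8**, 85–89
16. Traub, V., Vargas Koch, L., Zenklusen, R. (2023): Single-source unsplittable flows in planar graphs. arXiv:2308.02651
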